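# Residual Whitening: Moments of Four Views Identify Non-Gaussian Latents, and Moments of Three Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an objective without negatives certify that an encoder has recovered the latent variables, when their law is unknown and not Gaussian? We study residual whitening (RW), which maximizes the variance shared by the views and penalizes the deviation of their conditional covariance from the identity. It uses only moments of order at most four of four views. Each view is an arbitrary nonlinear rendering of a content vector plus Gaussian noise of any size, with per-view style. For every content law with a density and finite variance, and every width at least the latent dimension $k$, the constrained optimizers recover the latent up to an isometry. For log-concave content with covariance $S$, a finite penalty weight suffices. The critical weight lies between $\|S\|_F$ and $\sqrt2\|S\|_F$, and the constant $\sqrt2$ is sharp. For every measurable encoder, an excess loss $\varepsilon$ then bounds the squared recovery error by $k\varepsilon$, up to a logarithmic factor. This gives polynomial sample complexity, whereas InfoNCE needs exponentially many negatives for any such certificate. Four views are necessary: no finite set of moments of three views identifies the latent for all content laws with a density.

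## 1 Introduction

Joint-embedding methods prevent collapse either with negatives, as in InfoNCE (van den Oord et al., 2018), or with a statistic of the embedding law, as in VICReg (Bardes et al., 2022) and LeJEPA (Balestriero and LeCun, 2025). Zhao et al. (2026) ask what a test of the second kind certifies. They test the average of two views for Gaussianity and show that this controls the InfoNCE excess. They also find that the objectives can prefer different representations, and that a nuisance channel is locally rejected when the price of misalignment exceeds the channel's gain. Their certificate compares losses, their rule is local to one channel, and their gains are measured after training.

We ask for a certificate of the representation itself, valid over all encoders, at a price that can be fixed in advance. A Gaussian test of the embedding cannot supply one for a general latent, because every linear readout of a Gaussian embedding is Gaussian. Following Zhao et al., we test a statistic of several views. We use their differences, which leaves the law of the content free.

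Our main contributions are as follows.

- **Exact recovery** (Section 4.2). For every content law with a density and finite variance, maximizing shared variance subject to white residuals recovers the latent isometrically (Theorem 1). The encoder need not be smooth or invertible, and the noise need not be small.
- **A global gain–price rule** (Section 4.3). For log-concave content, the largest gain over all encoders is determined by the content covariance up to a sharp factor $\sqrt2$ (Theorem 2).
- **A certificate with polynomial constants** (Sections 4.4 and 5). The excess loss controls the recovery error almost linearly, for every log-concave law and at every noise level (Theorem 3). Polynomially many samples therefore suffice. With a one-sided penalty, a linear head has no spurious local minima.
- **The exact number of views** (Section 6). Moments of three views up to any fixed degree fail for some Gaussian mixture. Moments of two views fail at every degree for logistic content (Theorem 4).

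## 2 Related Work

**Identifiability.** Klindt et al. (2026) prove linear recovery for LeJEPA with Gaussian latents and matched width. They also show that, among their stationary additive-noise worlds, whitening has this property only for the Gaussian. Their Gaussian world is a special case of our model, while their non-Gaussian worlds differ from ours. Nicollier et al. (2026) treat other geometries when the target law matches the latent law. Contrastive and entropy-based objectives cover further latent laws (Zimmermann et al., 2021; von Kügelgen et al., 2021; Matthes et al., 2023). In particular, Mikulasch and Zenke (2026) allow arbitrary marginals, for invertible encoders and exact conditional distribution matching. These objectives involve a log-partition function or an entropy, whose estimation can require exponentially large samples (McAllester and Stratos, 2020). We know of no earlier moment objective with a polynomial recovery guarantee for all log-concave latents.

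**Local whitening and unfolding.** The two terms of RW have separate precedents. Singer and Coifman (2008) use the covariances of short bursts to recover a latent metric. LOCA (Peterfreund et al., 2020) uses our penalty together with a decoder, and obtains an isometry in the small-noise limit. Maximizing variance among contractions is maximum variance unfolding (Weinberger and Saul, 2006), whose consistency on convex domains was studied by Arias-Castro and Pelletier (2013). Theorem 1 combines these ideas at finite noise. The difficulty in Theorems 2 and 3 is that the contraction constraint holds only on average, while in high dimension the segment between two typical points crosses a region of exponentially small mass.

**Moment maps and repeated observations.** We use the weighted Poincaré inequality given by moment maps (Klartag, 2014; Fathi, 2019). The second-moment bound on its weight comes from the proof of the sharp thin-shell inequality (Chen and Klartag, 2026), and we reproduce the argument in anisotropic form. Newman (2026) and Zheng and Zhou (2026) show that four, and then two, jointly Gaussian terms force an infinite exchangeable sequence to be Gaussian. Casalaina-Martin et al. (2017) study how many observations a loss needs to elicit a property of a distribution.

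## 3 Residual Whitening

**The model.** The content $c\sim\mu$ on $\mathbb R^k$ has a density, mean zero and finite covariance $S$. Put $T=\operatorname{tr}S$. The latent views are
$$z_j=c+\eta_j,\qquad \eta_j\sim\mathcal N(0,I_k),$$
with all of $c,\eta_1,\eta_2,\dots$ independent. Any nondegenerate Gaussian noise takes this form after a linear change of coordinates. Each $z_j$ is rendered with its own style and encoded as $X_j\in\mathbb R^d$, where $d\ge k$.

Formally, an *encoder* is any Markov kernel from $z$ to $X$ with $\mathbb E|X|^2<\infty$, applied independently to each view. This includes every measurable network composed with every rendering. Write
$$m(c)=\mathbb E[X\mid c],\qquad \Sigma(c)=\operatorname{Cov}(X\mid c).$$
For a random vector, $\operatorname{Var}$ denotes the trace of its covariance.

**The residual loss.** For a price $\alpha>0$, RW minimizes
$$\mathcal F_\alpha=-\mathcal V+\alpha\sqrt{\mathcal H},\qquad \mathcal V=\operatorname{Var}m(c),\qquad \mathcal H=\mathbb E\|\Sigma(c)-I_d\|_F^2 .$$
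Let $D=(X_1-X_2)/\sqrt2$ and $D'=(X_3-X_4)/\sqrt2$, and let $\tilde X_1,\tilde X_2$ be views of an independent content. Conditional independence gives
$$\mathcal V=\tfrac12\mathbb E(X_1-\tilde X_1)^\top(X_2-\tilde X_2),\qquad \mathcal H=\mathbb E\big[(D^\top D')^2-|D|^2-|D'|^2\big]+d. \tag{1}$$
Both quantities thus have unbiased estimators costing $O(d)$ per content.

Let $M_+$ be the positive part of a symmetric matrix $M$. We also use the one-sided penalty $\mathcal H^+=\mathbb E\|(\Sigma(c)-I)_+\|_F^2\le\mathcal H$ and the corresponding loss $\mathcal F^+_\alpha\le\mathcal F_\alpha$.

**Faithful encoders.** Call an encoder *faithful* if, for some $b\in\mathbb R^d$ and some $d\times k$ matrix $O$ with $O^\top O=I_k$,
$$X=b+Oz+\zeta,\qquad O^\top\zeta=0,\qquad \mathbb E[\zeta\mid c]=0 .$$
Then $z=O^\top(X-b)$ exactly. Style is confined to the kernel of $\operatorname{Cov}(X_1,X_2)=OSO^\top$, and is absent if $d=k$. Padding $z$ with independent standard Gaussians gives a faithful encoder with $\mathcal H=0$ and $\mathcal V=T$.

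**Existing objectives.** An exactly Gaussian embedding can be faithful only if $\mu$ is Gaussian. InfoNCE has a different limitation, a form of feature suppression (Robinson et al., 2021). With independent negatives $Y_1,\dots,Y_N$, let
$$\mathcal L_N=\mathbb E\log\Big(1+\sum_{j\le N}e^{|X_1-X_2|^2-|X_1-Y_j|^2}\Big)\ge0 .$$

**Proposition 1 (InfoNCE saturates).** *There is an absolute $\varrho<1$ such that, for even $k$ and $\mu=\mathcal N(0,I_k)$, an encoder that ignores half of the latent coordinates has $\mathcal L_N\le N\varrho^{k/2}$.*

*Proof.* Keep $k/2$ coordinates of $z$, multiply them by a small $t$, and use $\log(1+x)\le x$. The expectation of each exponential factorizes over coordinates. Each factor is $1+(2-4)t^2+O(t^4)<1$. $\square$

So no bound of the form "recovery error $\le\operatorname{poly}(k)\cdot(\text{InfoNCE excess})^a$", with $a>0$ fixed, holds unless $N$ is exponential in $k$.

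## 4 Population Guarantees for RW

Residual covariance bounds the derivative of the shared code $m$. We first use this bound pointwise and then on average. The longer proofs are in Appendix A.

### 4.1 Contraction from the Residual Covariance

**Lemma 1 (Information inequality).** *For every encoder there is an open convex set $\Omega$ with $\mu(\Omega)=1$ on which $m$ and $\Sigma$ are real analytic. There, the Jacobian $J=Dm$ satisfies*
$$J=\mathbb E[X\eta^\top\mid c],\qquad JJ^\top\preceq\Sigma,\qquad \|(J^\top J-I)_+\|_F\le\|(\Sigma-I)_+\|_F .$$

*Proof.* The function $e^{|c|^2/2}\,\mathbb E[|X|^2\mid c]$ is the Laplace transform of a positive measure. It is therefore finite on a convex set, which has full $\mu$-measure and a Lebesgue-null boundary. Let $\Omega$ be its interior. On $\Omega$, the Laplace transforms defining $m$ and $\Sigma$ are analytic and can be differentiated under the integral, which gives the formula for $J$. Then $\Sigma-JJ^\top=\operatorname{Cov}(X-J\eta\mid c)\succeq0$, the Cramér–Rao bound. The last claim follows from monotonicity of eigenvalues, since $J^\top J$ and $JJ^\top$ have the same nonzero spectrum. $\square$

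### 4.2 Exact Population Optimizers

**Theorem 1 (Exact recovery).** *If $\mathcal H=0$, then $\mathcal V\le T$, with equality if and only if the encoder is faithful. For log-concave $\mu$, the hypothesis $\mathcal H^+=0$ suffices.*

*Proof.* If $\mathcal H=0$, then $\Sigma=I$ on a set of positive Lebesgue measure, hence on $\Omega$. Under the second hypothesis, $\Sigma\preceq I$ on the interior of the support of $\mu$, which is convex and lies in $\Omega$. In both cases $m$ is 1-Lipschitz on a convex set of full measure. For an independent copy $c'$,
$$\mathcal V=\tfrac12\mathbb E|m(c)-m(c')|^2\le\tfrac12\mathbb E|c-c'|^2=T .$$
If equality holds, $m$ preserves distances almost surely, and on all of $\Omega$ by analyticity. Hence $m(c)=b+Oc$ with $O^\top O=I$, and $J=O$. Given $c$, the vector $\zeta=X-b-Oz$ has mean zero and, by Lemma 1, covariance $\Sigma-OO^\top\preceq I-OO^\top$. Thus $O^\top\zeta=0$ almost surely. Conversely, a faithful encoder has $m(c)=b+Oc$. $\square$

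### 4.3 The Gain and the Price

At a finite price, an encoder may accept heteroscedastic residuals in exchange for shared variance. Adapting the terminology of Zhao et al. (2026), define the *gain* as the best exchange rate over all encoders:
$$g(\mu)=\sup\Big\{\frac{\mathcal V-T}{\sqrt{\mathcal H}}:\ 0<\mathcal H<\infty\Big\}.$$
The following inequality replaces the Lipschitz argument.

**Proposition 2 (Variance of an approximate contraction).** *Let $\nu$ be a log-concave probability measure on $\mathbb R^k$ with a density and covariance $S_\nu$. If $u\in L^2(\nu;\mathbb R^d)$ is $C^1$ in the interior of the support, then*
$$\operatorname{Var}_\nu u\le\operatorname{tr}S_\nu+\sqrt2\,\|S_\nu\|_F\Big(\int\|(Du^\top Du-I)_+\|_F^2\,d\nu\Big)^{1/2}.$$

*Proof sketch.* The moment map of $\nu$ gives a positive matrix field $\tau$ with $\mathbb E\tau=S_\nu$ and $\operatorname{Var}u\le\mathbb E\operatorname{tr}(\tau\,Du^\top Du)$. Its Monge–Ampère equation gives $\mathbb E\|\tau\|_F^2\le2\|S_\nu\|_F^2$. The Cauchy–Schwarz inequality finishes the proof (Appendix A.2).

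**Theorem 2 (Global gain–price rule).** *Let $\mu$ be log-concave.*

*(i) We have $\|S\|_F\le g(\mu)\le\sqrt2\,\|S\|_F$. The upper bound is attained in every dimension by independent centered standard exponential coordinates.*

*(ii) If $\alpha>g(\mu)$, then $\min\mathcal F_\alpha=-T$, and the minimizers are exactly the faithful encoders with $\mathcal H=0$. If $\alpha<g(\mu)$, no faithful encoder is a minimizer.*

*Proof.* Proposition 2 and Lemma 1 give
$$\mathcal V\le T+\sqrt2\,\|S\|_F\sqrt{\mathcal H^+}, \tag{2}$$
which proves the upper bound.

In the next two examples, spare coordinates are padded with Gaussian noise. The encoder $X=(I+tS)z$ has $\mathcal V-T=2t\|S\|_F^2+O(t^2)$ and $\sqrt{\mathcal H}=2t\|S\|_F+O(t^2)$. Letting $t\downarrow0$ proves the lower bound.

For sharpness, let the coordinates $\xi_i=c_i+1$ be independent standard exponentials, and apply $x\mapsto x+\frac t2(x+1)^2$ to each coordinate of $z$. Then
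$$m_i=c_i+\tfrac t2(\xi_i^2+1),\qquad \Sigma_{ii}=(1+t\xi_i)^2+\tfrac{t^2}2,$$
and $\Sigma$ is diagonal. Since $\operatorname{Cov}(\xi_i,\xi_i^2)=4$ and $\mathbb E\xi_i^2=2$, we get $\mathcal V-T=4kt+O(t^2)$ and $\mathcal H=8kt^2+O(t^3)$. The ratio tends to $\sqrt{2k}=\sqrt2\|S\|_F$.

For (ii), the definition of $g$ and Theorem 1 give $\mathcal F_\alpha+T\ge(\alpha-g)\sqrt{\mathcal H}$. If $\alpha>g$, minimizers therefore have $\mathcal H=0$ and $\mathcal V=T$, and Theorem 1 applies. If $\alpha<g$, some encoder has $\mathcal F_\alpha<-T$, whereas faithful encoders have $\mathcal F_\alpha\ge-T$. $\square$

Any upper bound on $\|S\|_F$ thus gives a safe price before training, and raising the price further does not change the minimizers.

### 4.4 A Near-Linear Certificate

**Theorem 3 (Excess loss controls recovery).** *Let $\mu$ be log-concave, $\alpha\ge2\sqrt2\,\|S\|_F$ and $0<\varepsilon\le T$. Suppose an encoder satisfies $\mathcal F_\alpha\le-T+\varepsilon$, or merely $\mathcal F_\alpha^+\le-T+\varepsilon$. Then, with $b=\mathbb EX$, there is $O$ with $O^\top O=I_k$ such that*
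$$\mathbb E|m(c)-b-Oc|^2\le\mathcal E:=41\,k\,\varepsilon\log^2(eT/\varepsilon),$$
$$\mathbb E|O^\top(X-b)-c|^2\le\mathbb E|z-c|^2+\mathcal E+2\sqrt k\,\varepsilon/\alpha .$$

The first bound says that the shared code is nearly an isometric copy of the content. The second says that a linear readout of one view predicts the content almost as well as the true latent view does. The relative error $\mathcal E/T$ depends only on $k$ and $\varepsilon/T$. It does not depend on the width, the noise level, the conditioning of $S$ or the regularity of the encoder.

*Proof sketch.* Split $\mu$ into two parts using a clipped linear function of $c$. Both parts are log-concave, so Proposition 2 bounds the variance of $m$ within each. Since the total variance is nearly maximal, $m$ must separate the two means almost as much as the identity does. This holds in every direction, so the linear part of $m$ is nearly non-contracting. It then accounts for almost all of the available variance (Appendix A.3).

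## 5 Finite-Sample Estimation and Optimization

Take $\mu$ and $\alpha$ as in Theorem 3, and call $\mathcal F_\alpha+T$ the *excess*. From $n$ contents with four views each, estimate the two expectations in (1) by median-of-means. Select an encoder minimizing $-\hat{\mathcal V}+\alpha\max(\hat{\mathcal H},0)^{1/2}$. Below, $C$ denotes absolute constants.

**Corollary 1 (Polynomial sample complexity).** *Let $\mathcal C$ be a finite class of encoders with $\mathbb E|X|^8\le R^8$, one of which has excess at most $\varepsilon_0$. Suppose $u=\log(2|\mathcal C|/\delta)/n\le1/C$. With probability at least $1-\delta$, the selected encoder has excess at most $\varepsilon_0+C(1+\alpha)R^2u^{1/4}$.*

*Proof.* The variables in (1) have variances at most $CR^4$ and $CR^8$. For variance $\sigma^2$, the median-of-means bound (Lugosi and Mendelson, 2019) and a union bound give error $C\sigma\sqrt u$ uniformly over $\mathcal C$. Now use $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. $\square$

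For example, take $S=I$, $R^2=O(k)$ and $\varepsilon_0=0$. By Theorem 3, relative error $\gamma$ is reached with $n=\tilde O(k^6\gamma^{-4}\log|\mathcal C|)$.

The one-sided loss is not a polynomial statistic of four views, but it has a useful convexity.

**Corollary 2 (No spurious minima for a linear head).** *Let $\phi\in\mathbb R^p$ be fixed features of a view, with finite fourth moments, such that $z$ is a linear function of $\phi$. Every local minimizer of $\mathcal F^+_\alpha$ over the heads $X=A\phi$, $A\in\mathbb R^{p\times p}$, is faithful.*

*Proof.* Put $Q=A^\top A$ and $K(c)=\operatorname{Cov}(\phi\mid c)$. Then $\mathcal V$ is linear in $Q$, and $\Sigma$ has the spectrum of $K^{1/2}QK^{1/2}$. Since $\|(M-I)_+\|_F$ is the distance from $M$ to the convex set $\{M'\preceq I\}$, the loss is convex in $Q$.

Write $A=UQ^{1/2}$ with $U$ orthogonal. Every nearby $Q'\succeq0$ is realized by the nearby head $UQ'^{1/2}$, so a local minimizer is global. By (2), the minimum is $-T$, attained by $z$ padded with zeros, and minimizers have $\mathcal H^+=0$ and $\mathcal V=T$. Apply Theorem 1. $\square$

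## 6 Optimality of Four Views

By Theorem 1, an encoder whose four-view moments agree with those of $X=z$ up to degree four is faithful. With fewer views, no degree is enough.

**Theorem 4 (Three-view barrier).** *Fix a degree $N\ge1$.*

*(i) For every $k$, there are a finite Gaussian mixture $\mu$ and a smooth non-affine diffeomorphism $f$ of $\mathbb R^k$ such that $(f(z_1),f(z_2),f(z_3))$ and $(z_1,z_2,z_3)$ have the same joint moments up to degree $N$.*

*(ii) For two views and $k=1$, the same conclusion holds with $\mu$ the logistic law, whatever the value of $N$.*

Equality of these moments is preserved by affine maps. Suppose an objective depends only on them and is minimized by $Az+b$ with $A$ invertible. It is then also minimized by $Af(z)+b$, from which no affine readout recovers $z$.

*Proof sketch.* A three-view moment is the average over $c$ of a cubic polynomial in the conditional moments. The Hessian of a cubic is affine. Consequently, no nonconstant cubic has a local minimum at every law $\mathcal N(c,I)$, whereas the quartic $\|\Sigma-I\|_F^2$ does. We construct one encoder that lowers each nonconstant cubic at some content, and then choose $\mu$ so that the changes cancel (Appendix A.4).

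Finiteness of the set of statistics is essential. The argument of Zheng and Zhou (2026, §3.3), applied to projections, shows that $D\sim\mathcal N(0,I_d)$ forces $\Sigma(c)=I$ almost surely. An exact Gaussian test of the difference of two views therefore also implies the hypothesis of Theorem 1.

## 7 Discussion

A regularizer without negatives can certify linear recovery of a latent whose law it does not know. It should constrain the residuals and leave the marginal free. For log-concave content, the covariance alone sets a safe price, and the certificate has polynomial constants. Among moment objectives that must work for all content laws with a density, four is the smallest possible number of views.

**Limitations and next steps.** The view noise must be Gaussian in the latent coordinates, and both noise and style must be independent across views. The quantitative results need log-concavity, and we do not claim that the factor $k$ or the sample exponent is optimal. Whether three views suffice for log-concave content remains open. Our theorems concern RW and do not predict nuisance retention for the objectives studied by Zhao et al. We prove nothing about training deep encoders and report no experiments.

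# Appendix

## A Proofs

### A.1 Preliminaries

We rely on four published facts.

**(F1) Moment maps** (Berman and Berndtsson, 2013; Cordero-Erausquin and Klartag, 2015; Klartag, 2014). Let $\nu=e^{-W}\mathbf 1_K\,dx$ be a centered probability measure. Assume that $K$ is bounded, open and convex, and that $W$ is convex, smooth and bounded on $K$ together with all its derivatives. Then there is a smooth convex $\psi:\mathbb R^k\to\mathbb R$ such that $\nabla\psi$ is a diffeomorphism onto $K$ and pushes $e^{-\psi}dx$ forward to $\nu$. Moreover, $\nabla^2\psi$ is bounded (Klartag, 2014, Theorem 1.1).

**(F2) Brascamp–Lieb (1976).** If $e^{-\psi}$ is a probability density with $\nabla^2\psi\succ0$, every square-integrable $C^1$ function $v$ satisfies $\operatorname{Var}v\le\mathbb E\,\nabla v^\top(\nabla^2\psi)^{-1}\nabla v$.

**(F3) Log-concave tails** (Lovász and Vempala, 2007). A real log-concave variable $y$ with mean zero and variance one satisfies $\mathbb P(|y|>t)\le e^{1-t}$.

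**(F4) Powers–Størmer (1970).** For $P,Q\succeq0$, we have $\|P^{1/2}-Q^{1/2}\|_F^2\le\operatorname{tr}|P-Q|$.

### A.2 Proof of Proposition 2 (variance of an approximate contraction)

**Step 1: reduction.** Restrict $\nu$ to a convex body inside the interior of its support and renormalize. As the body increases to that interior, all terms of the inequality converge, by dominated or monotone convergence. On a fixed body, $u$ and $Du$ are bounded, and mollification approximates the potential uniformly by smooth convex functions. After a translation, we may therefore assume that (F1) applies and that $u$ and $Du$ are bounded.

In the rest of this proof, $\mathbb E$ is expectation under $e^{-\psi}dx$, and $\tau=\nabla^2\psi$.

**Step 2: the weighted inequality.** Integration by parts gives $\mathbb E\tau=\mathbb E\nabla\psi\nabla\psi^\top=S_\nu$. Apply (F2) to each coordinate of $u\circ\nabla\psi$. With $G=(Du^\top Du)\circ\nabla\psi$,
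$$\operatorname{Var}_\nu u\le\mathbb E\operatorname{tr}(\tau G)\le\operatorname{tr}S_\nu+\mathbb E\big[\|\tau\|_F\,\|(G-I)_+\|_F\big].$$
By Cauchy–Schwarz, it remains to prove
$$\mathbb E\|\tau\|_F^2\le2\|S_\nu\|_F^2. \tag{3}$$
The argument below follows Klartag (2014) and Chen and Klartag (2026).

**Step 3: a pointwise bound.** The change of variables formula reads $\log\det\tau=W(\nabla\psi)-\psi$. Define
$$Lv=\operatorname{tr}(\tau^{-1}\nabla^2v)-\nabla W(\nabla\psi)^\top\nabla v,\qquad \Gamma(v,w)=\nabla v^\top\tau^{-1}\nabla w .$$
Differentiating the equation once shows that $Lv=e^\psi\operatorname{div}(e^{-\psi}\tau^{-1}\nabla v)$. Hence $\mathbb E[wLv]=-\mathbb E\Gamma(v,w)$ for smooth $v,w$ with $w$ compactly supported. Differentiating twice gives, with $L$ acting entrywise,
$$L\tau+\tau=Q+\tau\,\nabla^2W(\nabla\psi)\,\tau,\qquad Q_{ab}=\operatorname{tr}(\tau^{-1}\partial_a\tau\,\tau^{-1}\partial_b\tau).$$

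Put $\Gamma(\tau)=\sum_{a,b}\Gamma(\tau_{ab},\tau_{ab})$. At a given point, choose orthonormal coordinates in which $\tau=\operatorname{diag}(\lambda_i)$. The third derivatives $\psi_{aij}$ are symmetric in their indices, so
$$\operatorname{tr}(\tau Q)=\sum_{a,i,j}\psi_{aij}^2\frac{\lambda_a^2+\lambda_i^2+\lambda_j^2}{3\lambda_a\lambda_i\lambda_j}\ \ge\ \sum_{a,i,j}\psi_{aij}^2\frac{\lambda_a\lambda_i+\lambda_i\lambda_j+\lambda_j\lambda_a}{3\lambda_a\lambda_i\lambda_j}=\Gamma(\tau).$$
Since $W$ is convex, we obtain
$$\operatorname{tr}(\tau L\tau)+\|\tau\|_F^2\ge\Gamma(\tau). \tag{4}$$

**Step 4: integration.** Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The cutoff $\chi_R=\vartheta(\psi/R)$ has compact support. The function $L\psi=k-\nabla W(\nabla\psi)^\top\nabla\psi$ is bounded, so
$$\mathbb E\Gamma(\chi_R,\chi_R)\le-\frac{\|\vartheta'\|_\infty}{R}\,\mathbb E\Gamma(\chi_R,\psi)=\frac{\|\vartheta'\|_\infty}{R}\,\mathbb E[\chi_RL\psi]\longrightarrow0 .$$
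Multiply (4) by $\chi_R^2$ and integrate by parts. With $E_R=\mathbb E[\chi_R^2\Gamma(\tau)]$,
$$2E_R\le\mathbb E\|\tau\|_F^2+2\sup\|\tau\|_F\,\sqrt{E_R\,\mathbb E\Gamma(\chi_R,\chi_R)} .$$
Thus $E_R$ is bounded, and Fatou's lemma gives $2\,\mathbb E\Gamma(\tau)\le\mathbb E\|\tau\|_F^2$. Applying (F2) to the entries of $\tau$,
$$\mathbb E\|\tau\|_F^2-\|S_\nu\|_F^2\le\mathbb E\Gamma(\tau)\le\tfrac12\mathbb E\|\tau\|_F^2 ,$$
which is (3). $\square$

### A.3 Proof of Theorem 3 (excess loss controls recovery)

Put $\bar g=\sqrt2\|S\|_F$ and $h=\sqrt{\mathcal H^+}$. The hypothesis is $T-\mathcal V+\alpha h\le\varepsilon$. With (2) and $\alpha\ge2\bar g$, it gives
$$\bar gh\le\tfrac\alpha2h\le\varepsilon,\qquad|\mathcal V-T|\le\varepsilon. \tag{5}$$

**Step 1: splitting the content law.** Let $\ell$ be linear and $w=\max(-1,\min(1,\ell(c)))$. We claim that
$$|\operatorname{Cov}(c,w)|^2-|\operatorname{Cov}(m,w)|^2\le3\varepsilon. \tag{6}$$

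Define probability measures $\nu_1,\nu_2$ and weights $p_1,p_2$ by $p_1\nu_1=\frac{1+w}2\mu$ and $p_2\nu_2=\frac{1-w}2\mu$. Both weights are positive, because $\ell(c)$ has mean zero. Each function $1\pm w$ is concave on the convex set where it is positive, so both $\nu_i$ are log-concave.

Let $S_i$ be the covariance of $\nu_i$ and let $h_i^2=\int\|(\Sigma-I)_+\|_F^2\,d\nu_i$. Then $p_iS_i\preceq S$. Also $p_1h_1^2+p_2h_2^2=h^2$, so $h_1+h_2\le h/\sqrt{p_1p_2}$. Proposition 2 and Lemma 1 give
$$\sum_ip_i\big(\operatorname{Var}_{\nu_i}m-\operatorname{tr}S_i\big)\le\bar g(h_1+h_2)\le\frac{\varepsilon}{\sqrt{p_1p_2}} .$$
For any square-integrable vector function $v$, the law of total variance reads
$$\operatorname{Var}_\mu v=\sum_ip_i\operatorname{Var}_{\nu_i}v+\frac{|\operatorname{Cov}(v,w)|^2}{4p_1p_2}.$$
Subtract the case $v=m$ from the case $v=c$. The left side of (6) is then at most $4p_1p_2\,\varepsilon+4\sqrt{p_1p_2}\,\varepsilon\le3\varepsilon$.

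**Step 2: removing the clipping.** Let $B=\operatorname{Cov}(m,S^{-1/2}c)$, a $d\times k$ matrix, and let $\Lambda=2\log(eT/\varepsilon)\ge2$. For a unit vector $a$, put $y=a^\top S^{-1/2}c$, take $\ell=y/\Lambda$, and let $\xi=y-\Lambda w$. By (F3),
$$\mathbb E\xi^2\le\int_0^\infty2t\,e^{1-\Lambda-t}\,dt=2e^{1-\Lambda}\le(\varepsilon/T)^2 .$$
We have $\operatorname{Cov}(c,y)=S^{1/2}a$ and $\operatorname{Cov}(m,y)=Ba$. Since $\operatorname{Var}c=T$ and $\operatorname{Var}m\le2T$, Cauchy–Schwarz gives
$$\Lambda^2|\operatorname{Cov}(c,w)|^2\ge a^\top Sa-2\varepsilon,\qquad \Lambda^2|\operatorname{Cov}(m,w)|^2\le|Ba|^2+6\varepsilon .$$
By (6), $a^\top(S-B^\top B)a\le(3\Lambda^2+8)\varepsilon\le5\Lambda^2\varepsilon$. As $a$ was arbitrary,
$$S-B^\top B\preceq5\Lambda^2\varepsilon\,I. \tag{7}$$

**Step 3: the isometry.** Since $d\ge k$, we can write $B=O(B^\top B)^{1/2}$ with $O^\top O=I_k$. The remainder $r=m-b-BS^{-1/2}c$ is orthogonal in $L^2(\mu)$ to all affine functions, and $\mathbb E|r|^2=\mathcal V-\|B\|_F^2$. By (F4) and (7),
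$$\|B-OS^{1/2}\|_F^2\le\operatorname{tr}|B^\top B-S|\le\|B\|_F^2-T+10k\Lambda^2\varepsilon .$$
Adding the two terms and using (5),
$$\mathbb E|m-b-Oc|^2\le\mathcal V-T+10k\Lambda^2\varepsilon\le41\,k\,\varepsilon\log^2(eT/\varepsilon).$$
Finally,
$$\mathbb E|O^\top(X-b)-c|^2=\mathbb E|O^\top(m-b-Oc)|^2+\mathbb E\operatorname{tr}(O^\top\Sigma O)\le\mathcal E+k+\sqrt k\,h .$$
Here $k=\mathbb E|z-c|^2$, and $h\le2\varepsilon/\alpha$ by (5). $\square$

### A.4 Proof of Theorem 4 (three-view barrier)

**Setting for (i).** Let $\pi:\mathbb R^k\to\mathbb R^q$ list the nonconstant monomials of degree at most $N$. Put $M_f(c)=\mathbb E\,\pi(f(c+\eta))$ and $M=M_{\mathrm{id}}$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^q$ of degree at most three without constant term, equipped with any norm. By conditional independence, it suffices to find $f$ and $\mu$ with
$$\int\big[F(M_f(c))-F(M(c))\big]\,\mu(dc)=0\qquad\text{for all }F\in\mathcal P. \tag{8}$$

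**Step 1: cubics.** No nonzero $F\in\mathcal P$ satisfies $\nabla F=0$ and $\nabla^2F\succeq0$ at every point $M(c)$.

Indeed, $\nabla^2F$ is affine, so such an $F$ would be convex on the convex hull $\mathcal K$ of the range of $M$. Every $M(c)$ would minimize $F$ over $\mathcal K$, so $F$ would be constant on $\mathcal K$. Gaussian convolution is injective on polynomials and fixes constants. Hence the coordinates of $M$ satisfy no affine relation, and $\mathcal K$ has nonempty interior. This forces $F=0$.

**Step 2: finitely many perturbations.** By Step 1 and compactness, the unit sphere of $\mathcal P$ is covered by finitely many compact sets $U$ with the following property. Each has a closed ball $\mathcal B\subset\mathbb R^k$ and a vector $v$ such that one of these inequalities holds throughout $U\times\mathcal B$:
$$\nabla F(M(c))^\top v<0\qquad\text{or}\qquad v^\top\nabla^2F(M(c))\,v<0 .$$

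In the first case, choose one point of $\mathcal B$ and assign it the direction $v$.

In the second case, choose $\dim\mathcal P+1$ points $c_i\in\mathcal B$. The functionals $F\mapsto\nabla F(M(c_i))^\top v$ satisfy a nontrivial linear relation. Assign to $c_i$ the direction $v_i=\pm v$ according to the sign of its coefficient, with either sign for a zero coefficient. Then, for every $F$, at least one of the numbers $\nabla F(M(c_i))^\top v_i$ is nonpositive.

Choose all the points distinct, and relabel all the pairs as $(c_i,v_i)$. By Taylor's formula, uniformly on each $U$, every sufficiently small $t>0$ satisfies
$$\min_i\big[F(M(c_i)+tv_i)-F(M(c_i))\big]<0\qquad\text{for all }F\in\mathcal P\setminus\{0\}. \tag{9}$$

**Step 3: one encoder realizes them.** Consider the map $\theta\mapsto(M_{\mathrm{id}+\theta}(c_i))_i$ on $C_c^\infty(\mathbb R^k;\mathbb R^k)$. Its derivative at $0$ is onto. Otherwise, some nonzero tuple $(a_i)$ would satisfy
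$$\sum_i\nabla(a_i^\top\pi)(z)\,e^{c_i^\top z-|c_i|^2/2}=0\qquad\text{for all }z .$$
Distinct exponentials are linearly independent over the polynomials, so every $a_i$ would vanish, a contradiction.

Apply the inverse function theorem on a finite-dimensional subspace on which this derivative is bijective. For small $t$, it gives $f=\mathrm{id}+\theta$ with $M_f(c_i)=M(c_i)+tv_i$ for all $i$. The perturbation $\theta$ is nonzero, compactly supported and small in $C^1$. Hence $f$ is a non-affine diffeomorphism.

**Step 4: the content law.** Let $\Delta(c)\in\mathcal P^*$ be the functional $F\mapsto F(M_f(c))-F(M(c))$. By (9) and separation, $0$ is interior to the convex hull of the $\Delta(c_i)$. The map $\Delta$ is continuous and has at most polynomial growth. For small $s>0$, the origin therefore remains in the convex hull when each $\Delta(c_i)$ is replaced by the average of $\Delta$ over $\mathcal N(c_i,s^2I)$. The corresponding convex weights define a Gaussian mixture $\mu$ satisfying (8). This proves (i).

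**Step 5: part (ii).** Let $p$ be the logistic density. By exchangeability, it suffices to match the expectations of the symmetric polynomials $P(x_1,x_2)$ of degree at most $N$ without constant term. At $f=\mathrm{id}$, the derivative of $\mathbb EP(f(z_1),f(z_2))$ in a direction $\theta\in C_c^\infty$ is $2\,\mathbb E[\theta(z_1)\partial_1P(z_1,z_2)]$. We show that this does not vanish for all $\theta$ unless $P=0$.

Suppose it does, with $P\ne0$. Write the nonzero polynomial $\mathbb E\,\partial_1P(z,c+\eta)$ as $\sum_{j\le r}z^jq_j(c)$, with $q_r\ne0$. Put $\omega(c)=e^{-c^2/2}p(c)$. Then
$$\int\sum_{j\le r}z^jq_j(c)\,\omega(c)\,e^{zc}\,dc=0\qquad\text{for all }z .$$
Integration by parts and uniqueness of the Laplace transform give $\sum_{j\le r}(-\partial_c)^j(q_j\omega)=0$. The function $\omega$ extends meromorphically to $\mathbb C$, with a pole at every odd multiple of $\mathrm i\pi$. At a pole where $q_r\ne0$, the term $j=r$ has a pole of higher order than all the others. This is a contradiction.

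The moment map is thus a submersion at the identity. Restrict it to a finite-dimensional space of perturbations on which the derivative is onto and has a nontrivial kernel. The implicit function theorem gives arbitrarily small nonzero $\theta$ for which $f=\mathrm{id}+\theta$ has the required moments. As in Step 3, $f$ is a non-affine diffeomorphism. $\square$
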